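\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\CATT}{\mathrm{CATT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\Ng}{N_{\mathrm{grp}}}
\newcommand{\Nc}{N_{\mathrm{cell}}}
\newcommand{\ks}{\kappa^{\star}}
\newcommand{\pto}{\overset{\mathbb P}{\to}}
\newcommand{\step}[1]{\medskip\noindent\textit{#1}}

\title{Stacked Triple Differences with Many Groups and Categories}
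\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Under staggered adoption, a stacked triple-differences (DDD) regression gives every treated cohort a strictly positive weight (Hsieh, 2026). This guarantee is proved for stacks with four cells, but applications absorb fixed effects for many groups, such as countries, and many categories, such as crops. I determine how far the guarantee extends. Let $\kappa$ be the largest odds ratio of cell sizes formed from two groups and two categories with the same eligibility status, so that $\kappa=1$ in every four-cell stack. I prove that every treated group has strictly positive weight whenever $\kappa\le 17+12\sqrt2\approx 33.97$, for any numbers of groups and categories and any eligible shares. The constant is sharp for all stack dimensions with at least three treated groups, two eligible categories and two ineligible categories. In all other dimensions no bound on $\kappa$ is needed. I also prove that the largest possible total negative weight, over stacks of all sizes, grows exactly at the rate $\kappa^{1/6}$.
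\end{abstract}

\maketitle

\section{Motivation and Introduction}\label{sec:intro}

Many policies reach a unit only if its group has adopted the policy and its category qualifies for it. Triple differences (DDD) exploits both requirements, and so tolerates trends that are specific to groups and trends that are specific to categories \citep{olden}. When groups adopt at different dates, the pooled three-way fixed-effects regression uses treated observations as controls \citep{strezhnev}. \citet{hsieh} avoids this by adapting the stacking approach of \citet{cengiz} and \citet{wing}. The main result of that paper, its Proposition 4.3, is that each event-study coefficient of the stacked regression identifies an average of cohort-level effects with strictly positive weights.

That result concerns stacks with four cells: one treated and one comparison cohort, each divided into eligible and ineligible units. Applied specifications are finer. \citet{hansen}, for example, absorb country-by-year and crop-by-year effects. The finer effects matter, because differences in composition bias a comparison of pooled cells; \citet{ortiz} make this point about pooling comparison cohorts. But with finer effects a stack has many treated cells and is no longer saturated, and the four-cell argument says nothing about their weights.

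This paper extends the positivity theorem to stacks of any size and finds the exact point at which it fails. The relevant quantity is $\kappa$, the largest odds ratio of cell sizes formed from two groups and two categories with the same eligibility status. It measures how much the makeup of the eligible population, or of the ineligible population, differs between groups. It places no restriction on the size of a group or on the share of a group that is eligible.

My first result is that every treated group receives strictly positive weight if
\[
\kappa\le\ks\equiv(1+\sqrt2)^4=17+12\sqrt2\approx33.97~.
\]
Four-cell stacks have $\kappa=1$, so this contains the theorem of \citet{hsieh}. No larger constant works once a stack has three treated groups, two eligible categories and two ineligible categories. A stack that falls short in any of these dimensions has positive group weights for all cell sizes.

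My second result measures what can happen beyond the threshold. The negative weights on treated cells total at most $19\kappa^{1/6}$ in absolute value, however many groups and categories there are. The exponent $1/6$ cannot be lowered, even if the weights are first summed within groups.

I start from the formula of \citet{dcdh}, which expresses fixed-effects weights through residuals and lets one compute them in a given data set. My question is which restrictions on cell sizes control their sign and size. \citet{strezhnev} allows many groups and categories but decomposes the regression with equally weighted cells. \citet{fabre} studies convexity of two-way fixed-effects estimands through assumptions on potential outcomes, and \citet{zhang} study which estimands interaction regressions recover. My proof of the $\kappa^{1/6}$ bound begins with a device from electrical routing: the same total flow crosses every level of the potential \citep{kelner,florescu}. The bounds in those papers grow with the logarithm of the size of the network, and a different argument is needed for a bound that is free of size. To my knowledge, neither the constant $17+12\sqrt2$ nor the exponent $1/6$ has appeared in this literature.

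Section \ref{sec:setup} sets out the model. Section \ref{sec:ols} gives the threshold, and Section \ref{sec:size} the bounds on negative weights. Section \ref{sec:examples} works through two tables. The proofs are in Appendices \ref{app:decomp}--\ref{app:size}.

\section{Setup and Assumptions}\label{sec:setup}

\subsection{Notation}

Units $i=1,\dots,n$ are observed in periods $t=1,\dots,T$. Unit $i$ has a group $G_i$ and a category $C_i$, each taking finitely many values. Group $r$ enables the policy at date $S(r)\in\{2,\dots,T\}\cup\{\infty\}$, and category $c$ has eligibility $Q(c)\in\{0,1\}$. The unit is treated at $t$ if $t\ge S(G_i)$ and $Q(C_i)=1$. Its potential outcome is $Y_{i,t}(g)$ if treatment starts at $g$, and $Y_{i,t}(\infty)$ if it never starts.

\begin{defn}[Stack]
A stack consists of a date $g$, a window $\{g-L,\dots,g+K\}$ with $L\ge1$ and $K\ge0$, and four nonempty sets:
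\begin{enumerate}
\item treated groups $A$, each with $S(r)=g$;
\item comparison groups $A'$, each with $S(r)>g+K$;
\item eligible categories $B$;
\item ineligible categories $B'$.
\end{enumerate}
Its \emph{cells} are the pairs $(r,c)\in(A\cup A')\times(B\cup B')$, and its \emph{shape} is $(|A|,|A'|,|B|,|B'|)$.
\end{defn}

There are finitely many stacks, indexed by $s$, and they may share units. I omit $s$ when discussing one stack. An array indexed by cells is \emph{additive} if it has the form $\alpha_r+\beta_c$. For a treated cell $(a,b)\in A\times B$ and an event-time $e\ge0$, define
\[
\CATT(a,b,e)\equiv\E[Y_{i,g+e}(g)-Y_{i,g+e}(\infty)\mid G_i=a,\ C_i=b]~.
\]

\subsection{Identification Assumptions}

\begin{assumption}[Sampling and Overlap]\label{as:1}
Units are i.i.d., potential outcomes have finite means, and every cell of every stack has positive probability.
\end{assumption}

\begin{assumption}[No Anticipation or Spillover]\label{as:2}
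The observed outcome $Y_{i,t}$ equals $Y_{i,t}(S(G_i))$ if unit $i$ is treated at $t$, and equals $Y_{i,t}(\infty)$ otherwise.
\end{assumption}

\begin{assumption}[Parallel Changes-in-Trends across Cells]\label{as:3}
In every stack and at every $t\ge g$ in its window, the array $\E[Y_{i,t}(\infty)-Y_{i,g-1}(\infty)\mid G_i=r,\ C_i=c]$ is additive.
\end{assumption}

Assumption \ref{as:3} gives each group and each category its own untreated trend. If groups are cohorts and the only categories are ``eligible'' and ``ineligible,'' a stack of shape $(1,1,1,1)$ is the stack of \citet{hsieh}. Assumption \ref{as:3} is then the pairwise trend restriction used there, stated in long differences.

\section{What Does Stacked OLS Identify in Larger Stacks?}\label{sec:ols}

\subsection{The Regression and Its Weights}

Append the stacks and run
\begin{equation}\label{eq:reg}
Y_{i,t}-Y_{i,g_s-1}=\lambda_{G_i,t,s}+\eta_{C_i,t,s}+\sum_{e\ne-1}\tau_e\,\one\{G_i\in A_s,\ C_i\in B_s,\ t=g_s+e\}+\varepsilon_{i,t,s}~.
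\end{equation}
With four-cell stacks this is the fully saturated regression of \citet{hsieh}.

Within a stack, let $\n=(n_{rc})$ be the table of cell sizes, with groups as rows and categories as columns. Throughout, a \emph{table} has strictly positive real entries, so it can hold counts or probabilities. Put $D_{rc}=\one\{r\in A,\,c\in B\}$. Let $\rho$ be the residual from projecting $D$ on the additive arrays with weights $n_{rc}$. Thus $\rho$ is the unique array such that $D-\rho$ is additive and
\begin{equation}\label{eq:normal}
\sum_c n_{rc}\rho_{rc}=0\ \text{ for all }r~,\qquad \sum_r n_{rc}\rho_{rc}=0\ \text{ for all }c~.
\end{equation}
Since $D$ is not additive, $V\equiv\sum n_{rc}\rho_{rc}^2=\sum n_{rc}\rho_{rc}D_{rc}$ is positive. Define the \emph{cell weights} and the \emph{group weights} by
\[
w_{ab}\equiv\frac{n_{ab}\rho_{ab}}{V}~,\qquad W_a\equiv\sum_{b\in B}w_{ab}~,\qquad a\in A,\ b\in B~.
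\]
Each family sums to one. Let $\omega_s\equiv V_s/\sum_{s'}V_{s'}>0$. Here and below, sums over stacks run over those observed at the event-time in question.

\begin{prop}[Decomposition]\label{prop:decomp}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $e\ge0$. Whenever all sample cells are nonempty,
\begin{equation}\label{eq:decomp}
\E\big[\widehat\tau_e\mid (G_i,C_i)_{i\le n}\big]=\sum_s\omega_s\sum_{a\in A_s}\sum_{b\in B_s}w^s_{ab}\,\CATT(a,b,e)~.
\end{equation}
As $n\to\infty$, $\widehat\tau_e$ converges in probability to the same expression computed from the tables of cell probabilities.
\end{prop}

This is the decomposition of \citet{dcdh}, applied stack by stack. Effects at other event-times do not appear, and the stack weights are positive. What remains is the sign of the weights inside a stack.

\subsection{A Sharp Condition for Positive Weights}

Define
\begin{equation}\label{eq:kappa}
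\kappa(\n)\equiv\max\Big\{\frac{n_{rc}\,n_{r'c'}}{n_{rc'}\,n_{r'c}}:\ r,r'\in A\cup A',\ \text{and either }c,c'\in B\text{ or }c,c'\in B'\Big\}\ge1~.
\end{equation}
Its logarithm is the larger of the projective diameters, in the sense of \citet{birkhoff}, of the eligible and ineligible parts of the table. The shape enters through
\[
m\equiv\min\Big\{\Big\lfloor\frac{|A|-1}{2}\Big\rfloor,\ |B|-1,\ |B'|-1\Big\}~.
\]
Note that $m\ge1$ exactly when $|A|\ge3$, $|B|\ge2$ and $|B'|\ge2$.

\begin{theorem}[Sharp threshold for positive group weights]\label{thm:main}
Fix a shape and let $\ks=17+12\sqrt2$.
\begin{enumerate}
\item[(i)] If $\kappa(\n)\le\ks$, then $W_a>0$ for every $a\in A$.
\item[(ii)] If $m=0$, then $W_a>0$ for every $a\in A$ and every table.
\item[(iii)] If $m\ge1$, then for every $\kappa>\ks$ there is an integer table of this shape with $\kappa(\n)\le\kappa$ and $W_a<0$ for some $a\in A$.
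\end{enumerate}
\end{theorem}

The condition in (i) allows large differences between groups. It holds if each category's share, among units of the same eligibility status, varies across groups by a factor of at most $3+2\sqrt2\approx5.83$. With two categories of each status, it is enough that these shares lie between $15\%$ and $85\%$.

\begin{cor}[Estimand of the stacked regression]\label{cor:main}
Let Assumptions \ref{as:1}--\ref{as:3} hold and let $e\ge0$. Suppose that $\CATT(a,b,e)=\CATT(a,e)$ for all treated cells, and that in each stack either $m=0$ or the table of probabilities has $\kappa(\n)\le\ks$. Then
\[
\widehat\tau_e\pto\sum_s\sum_{a\in A_s}\omega_sW^s_a\,\CATT(a,e)~,
\]
where the weights $\omega_sW_a^s$ are strictly positive and sum to one. Conversely, take any shape with $m\ge1$ and any $\kappa>\ks$. There is a population with one stack of this shape that satisfies these hypotheses with $\kappa$ in place of $\ks$, in which every treatment effect is positive and the limit of $\widehat\tau_e$ is negative.
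\end{cor}

In a four-cell stack $\kappa(\n)=1$ and the restriction on effects is empty. Moreover $W_a=1$ and $V=(\sum_{r,c}1/n_{rc})^{-1}$. Corollary \ref{cor:main} then gives the estimand and the weights in Proposition 4.3 of \citet{hsieh}.

In larger stacks, the corollary lets effects vary freely across groups, across event-times and within cells. It does not let their means vary across the eligible categories of one group. Section \ref{sub:cell} shows that this restriction cannot simply be dropped. It can be relaxed as follows.

\begin{remark}[Effects that also vary by category]
Transposing the table shows that the category weights $W'_b=\sum_{a\in A}w_{ab}$ are positive if all odds ratios formed from two treated groups, or from two comparison groups, are at most $\ks$. Suppose that this condition and $\kappa(\n)\le\ks$ both hold, and that $\CATT(a,b,e)$ is additive in $(a,b)$. Then the stack's estimand equals $\sum_{a,b}W_aW'_b\,\CATT(a,b,e)$, again an average with positive weights.~$\diamondsuit$
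\end{remark}

Unrestricted effects can be accommodated by changing how stacks are built.

\begin{prop}[One treated group or one eligible category]\label{prop:single}
If $|A|=1$ or $|B|=1$, then $w_{ab}>0$ for every treated cell and every table.
\end{prop}

Giving each treated group its own stack therefore keeps the fine fixed effects and makes every weight in \eqref{eq:decomp} positive.

\begin{remark}[Difference-in-differences]
Theorem \ref{thm:main} is a statement about tables. Reading the columns as periods, with $B$ the periods after a common adoption date, it covers the two-way fixed-effects regression with time-varying population weights.~$\diamondsuit$
\end{remark}

\section{How Large Can the Negative Weights Be?}\label{sec:size}

Define the total negative weight on groups and on cells by
\[
\Ng(\n)\equiv\sum_{a\in A}\max\{-W_a,0\}~,\qquad \Nc(\n)\equiv\sum_{a\in A}\sum_{b\in B}\max\{-w_{ab},0\}~.
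\]
Clearly $\Ng\le\Nc$. If the cell effects may lie anywhere in an interval of length one, $\Nc$ is the largest distance by which the stack's estimand can fall outside that interval. If effects vary only by group, the largest distance is $\Ng$.

\begin{theorem}[Exact order of the negative weights]\label{thm:size}
Fix a shape.
\begin{enumerate}
\item[(i)] Every table satisfies $\Nc(\n)\le19\,\kappa(\n)^{1/6}$ and $\Ng(\n)\le m$.
\item[(ii)] For every $\kappa\ge81$, some table with $\kappa(\n)\le\kappa$ has $\Ng(\n)\ge\frac1{525}\min\{m,\kappa^{1/6}\}$.
\item[(iii)] The supremum of $\Ng(\n)$ over all tables equals $m$.
\end{enumerate}
\end{theorem}

For $\kappa\ge81$, the worst case of $\Ng$ is thus $\min\{m,\kappa^{1/6}\}$ up to absolute constants. Over all shapes, the worst cases of both $\Ng$ and $\Nc$ are of order $\kappa^{1/6}$. Adding groups and categories cannot make the negative weights diverge unless the odds ratios diverge much faster. I have not optimized the constants, so in a given data set it is more informative to compute the weights than to evaluate the bound.

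\begin{remark}[Only treated cells matter for the upper bound]
The proof of the bound on $\Nc$ uses only odds ratios inside $A\times B$. The sizes of the untreated cells are unrestricted.~$\diamondsuit$
\end{remark}

\section{Numerical Illustrations}\label{sec:examples}

In both tables, treated groups are above the horizontal line and eligible categories are to the left of the vertical line. The residuals can be checked by verifying \eqref{eq:normal} and the additivity of $D-\rho$.

\subsection{A Sign Reversal within One Stack}\label{sub:group}

Consider
\[
\n=\left(\begin{array}{rr|rr}27&3&27&3\\3&27&3&27\\9&1&1&9\\\hline1&9&9&1\end{array}\right),\qquad
\rho=\frac1{208}\left(\begin{array}{rr|rr}9&49&-17&23\\-23&17&-49&-9\\-7&33&-33&7\\\hline-111&-71&71&111\end{array}\right).
\]
Here $\kappa(\n)=81$ and the group weights are $(13,13,-1)/25$. Group effects of $1$, $1$ and $30$ give an estimand of $-4/25$. This happens although the treated groups adopt together, the comparison group is untreated, and half of every group is eligible.

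Collapsing the table to four cells creates a different problem. Suppose there are no treatment effects, the first category has an untreated trend of one, and the other categories have none. Assumption \ref{as:3} holds, but the four-cell triple difference is $39/70-1/10=16/35$.

\subsection{Group Weights and Cell Weights}\label{sub:cell}

Now consider
\[
\n=\left(\begin{array}{rr|r}10&10&10\\10&1&1\\\hline10&1&1\end{array}\right),\qquad
\rho=\frac1{72}\left(\begin{array}{rr|r}4&1&-5\\1&-2&-8\\\hline-5&-8&58\end{array}\right).
\]
Here $\kappa(\n)=10<\ks$ and the group weights are $(25,4)/29$. The cell weights are $(20,5,5,-1)/29$. Theorem \ref{thm:main} therefore does not extend to individual cells.

\appendix

\bigskip\noindent\textit{Notation.}
For every cell, treated or not, write $\theta_{rc}=n_{rc}\rho_{rc}/V$. The array $\theta$ has zero row and column sums, satisfies $\sum\theta_{rc}D_{rc}=1$, and equals $w$ on $A\times B$. For a set $F$ of categories, write $n(r,F)=\sum_{c\in F}n_{rc}$. The column totals are $d_c=\sum_rn_{rc}$.

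\section{Proofs of Decomposition Results}\label{app:decomp}

\begin{proof}[Proof of Proposition \ref{prop:decomp}]
The fixed effects in \eqref{eq:reg} are specific to a stack and a period, so they are partialled out separately in each such block. The residual of the event-time-$e$ regressor is $\rho^s$ in block $(s,g_s+e)$ and zero in the other blocks. Residuals for different $e$ have disjoint supports. The Frisch--Waugh--Lovell theorem gives
\[
\widehat\tau_e=\sum_s\omega_s\sum_{r,c}\theta^s_{rc}\,\overline{\Delta Y}^{\,s}_{rc}~,
\]
where $\overline{\Delta Y}^{\,s}_{rc}$ is the cell mean of $Y_{i,g_s+e}-Y_{i,g_s-1}$. By Assumptions \ref{as:1}--\ref{as:3}, its conditional expectation is an additive array, plus $\CATT(r,c,e)$ on treated cells. The additive part is annihilated by $\theta^s$, which proves \eqref{eq:decomp}. The arrays $\omega_s\theta^s$ are continuous in the tables and unchanged when all counts are divided by $n$. The limit follows from the law of large numbers.
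\end{proof}

View the cells as the edges of the complete bipartite graph on groups and categories. A \emph{cycle} is an array $\xi$ that alternates between $+1$ and $-1$ along a simple cycle of this graph and is zero elsewhere. Each nonzero row or column of $\xi$ has exactly one $+1$ and one $-1$. Call $\xi$ \emph{admissible} if the integer $j(\xi)=\sum\xi_{rc}D_{rc}$ is at least one.

\begin{lemma}[Cycle representation]\label{lem:cycle}
We have $\theta=\sum_\xi\pi_\xi\,\xi/j(\xi)$, where the sum runs over all admissible cycles, every $\pi_\xi$ is positive, and $\sum_\xi\pi_\xi=1$.
\end{lemma}

\begin{proof}
I use the following theorem of \citet{jacobi}; see also \citet{bental}. Let $X$ have full column rank $p$ and let the observations have positive weights $n_\iota$. Then the weighted least squares solution is the average of $X_I^{-1}y_I$ over the sets $I$ of $p$ rows with $X_I$ nonsingular, with weights proportional to $\det(X_I)^2\prod_{\iota\in I}n_\iota$.

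Let the rows of $X$ be the cells. Let its columns be $D$, the group dummies, and all but one of the category dummies, so that $p$ is the number of vertices. The coefficient on $D$ is $\sum\theta_{rc}y_{rc}$.

The dummy columns of $X_I$ have full rank exactly when the $p$ edges in $I$ connect all $p$ vertices. In that case $I$ contains a unique simple cycle, and its array $\xi$ spans the left null space of the dummy columns. Then $X_I$ is nonsingular exactly when $j(\xi)\ne0$, and the sign of $\xi$ can be chosen to make it admissible. The coefficient on $D$ in $X_I^{-1}y_I$ is $\sum\xi_{rc}y_{rc}/j(\xi)$. Finally, every admissible cycle extends to such a set $I$, because the graph is connected. Since $y$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:single}]
If $|A|=1$ or $|B|=1$, a cycle has at most one $+1$ in $A\times B$. An admissible cycle therefore has no $-1$ there. For any $a'\in A'$ and $b'\in B'$, the cycle on $\{a,a'\}\times\{b,b'\}$ with $\xi_{ab}=1$ is admissible. Lemma \ref{lem:cycle} gives $w_{ab}>0$.
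\end{proof}

\begin{lemma}[Role of the shape]\label{lem:shape}
Every table has $\Ng(\n)\le m$. If $m=0$, every $W_a$ is positive.
\end{lemma}

\begin{proof}
Let $\xi$ be admissible. For $a\in A$, the sum $\sum_{b\in B}\xi_{ab}$ lies in $\{-1,0,1\}$. Let $k_+$ and $k_-$ count the treated groups for which it is $1$ and $-1$. Then $k_+-k_-=j(\xi)\ge1$ and $k_++k_-\le|A|$. A group counted in $k_+$ has its $+1$ in $B$ and its $-1$ in $B'$. No column has two nonzero entries of the same sign, so $k_+\le\min\{|B|,|B'|\}$. Hence $k_-\le m$, and Lemma \ref{lem:cycle} gives $\Ng\le m$.

If $m=0$, no admissible cycle contributes negatively to $W_a$, and an admissible four-cell cycle through $a$ contributes positively.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Splitting a row or a column into equal parts, each with the status of the original, changes neither $\kappa(\n)$ nor $\Ng(\n)$.
\end{lemma}

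\begin{proof}
The set of odds ratios in \eqref{eq:kappa} is unchanged. Give each part the residuals of the original. Then $D-\rho$ is still additive and \eqref{eq:normal} still holds, so these are the new residuals and $V$ is unchanged. Splitting a row divides its weight equally among the parts. Splitting a column leaves all group weights as they were.
\end{proof}

\section{Proof of the Threshold in Section \ref{sec:ols}}\label{app:threshold}

For $M\ge1$ let $\phi(M)=\sqrt M-1/\sqrt M$, an increasing function. The value of $\ks$ enters through one inequality. If $M,M'\ge1$ and $MM'\le\ks=(3+2\sqrt2)^2$, then
\begin{equation}\label{eq:four}
\phi(M)\phi(M')=\sqrt{MM'}+\frac1{\sqrt{MM'}}-\sqrt{\frac M{M'}}-\sqrt{\frac{M'}M}\le6-2=4~.
\end{equation}
Call two strictly positive probability vectors $p,q$ \emph{close} if $\max(p/q)\cdot\max(q/p)\le\ks$.

\begin{lemma}[Means under close distributions]\label{lem:means}
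If $p$ and $q$ are close and the function $\psi$ is not constant, then
\[
\E_p\psi-\E_q\psi\le2\sqrt{\sd_p(\psi)\,\sd_q(\psi)}~.
\]
Equality requires $\psi$ to be an affine function of $p/q$ with positive slope.
\end{lemma}

\begin{proof}
Let $\Delta$ be the left side. The right side is positive, so assume $\Delta>0$. Put $M=\max(p/q)$ and $M'=\max(q/p)$. Under $q$, the ratio $p/q$ has mean one and lies in $[1/M',M]$. Expanding $\E_q[(M-p/q)(p/q-1/M')]\ge0$, as in \citet{bhatia}, gives the first of the bounds
\[
\Var_q(p/q)\le(M-1)(1-1/M')~,\qquad\Var_p(q/p)\le(M'-1)(1-1/M)~.
\]
The second follows by symmetry. The product of the two bounds is $\phi(M)^2\phi(M')^2\le16$. Since $\Delta=\Cov_q(p/q,\psi)=-\Cov_p(q/p,\psi)$, two applications of Cauchy--Schwarz give
\[
\Delta^2\le\sd_q(p/q)\,\sd_q(\psi)\cdot\sd_p(q/p)\,\sd_p(\psi)\le4\,\sd_p(\psi)\,\sd_q(\psi)~.
\]
Equality forces $\psi$ and $p/q$ to have correlation one under $q$.
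\end{proof}

For a function $\psi$ on groups, let $\mu_c$ and $\sigma_c$ be its mean and standard deviation under the distribution $r\mapsto n_{rc}/d_c$ of column $c$. Given $a\in A$ and $a'\in A'$, define for $F\in\{B,B'\}$ and $c\in F$
\[
x_c=\frac{n_{ac}}{n(a,F)}~,\qquad y_c=\frac{n_{a'c}}{n(a',F)}~.
\]
Thus $x$ and $y$ each sum to one over $B$ and to one over $B'$.

\begin{lemma}[Comparing two groups]\label{lem:groups}
Let $\kappa(\n)\le\ks$, let $\psi$ be nonconstant, and let $F\in\{B,B'\}$. Then
\[
\sum_{c\in F}(x_c-y_c)\mu_c\le2\sum_{c\in F}\sqrt{x_cy_c}\,\sigma_c~.
\]
The inequality is strict if $\psi_a\le\psi_{a'}$.
\end{lemma}

\begin{proof}
All $\sigma_c$ are positive, so the strict inequality holds if $x=y$ on $F$. Otherwise let $F_+$ and $F_-$ be the subsets of $F$ on which $x_c>y_c$ and $x_c<y_c$. Put $\delta_c=|x_c-y_c|$ and $\bar\delta=\sum_{F_+}\delta_c=\sum_{F_-}\delta_c>0$.

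By \eqref{eq:kappa}, the distributions of any two columns in $F$ are close. Lemma \ref{lem:means} and then Cauchy--Schwarz give
\begin{align}
\sum_{c\in F}(x_c-y_c)\mu_c&=\frac1{\bar\delta}\sum_{c\in F_+}\sum_{c'\in F_-}\delta_c\delta_{c'}(\mu_c-\mu_{c'})\notag\\
&\le\frac2{\bar\delta}\Big(\sum_{F_+}\delta_c\sqrt{\sigma_c}\Big)\Big(\sum_{F_-}\delta_c\sqrt{\sigma_c}\Big)\label{eq:first}\\
&\le2\Big(\sum_{F_+}\delta_c\sigma_c\Big)^{1/2}\Big(\sum_{F_-}\delta_c\sigma_c\Big)^{1/2}~.\label{eq:second}
\end{align}
Let $M=\max_F(x/y)$ and $M'=\max_F(y/x)$. Again by \eqref{eq:kappa}, $MM'\le\ks$. On $F_+$ we have $\delta_c=\phi(x_c/y_c)\sqrt{x_cy_c}\le\phi(M)\sqrt{x_cy_c}$. On $F_-$ we similarly have $\delta_c\le\phi(M')\sqrt{x_cy_c}$. Put $H_\pm=\sum_{F_\pm}\sqrt{x_cy_c}\,\sigma_c$. By \eqref{eq:four}, the expression \eqref{eq:second} is at most
\[
2\sqrt{\phi(M)\phi(M')H_+H_-}\le4\sqrt{H_+H_-}\le2(H_++H_-)~,
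\]
which proves the inequality.

If equality holds, it holds in \eqref{eq:first}. Take $c\in F_+$ and $c'\in F_-$. By Lemma \ref{lem:means}, $\psi_r$ is a strictly increasing function of $n_{rc}/n_{rc'}$. Since $n_{ac}/n_{ac'}=x_c/x_{c'}>y_c/y_{c'}=n_{a'c}/n_{a'c'}$, it follows that $\psi_a>\psi_{a'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (ii) is contained in Lemma \ref{lem:shape}. Steps 1--3 prove (i), and Step 4 proves (iii).

\step{Step 1. Reduction to pairs of groups.}
Give arrays the inner product $\langle U,Z\rangle=\sum n_{rc}U_{rc}Z_{rc}$, and let $\Pi$ be the orthogonal projection on the additive arrays. Let $U^r$ vanish outside row $r$, and in that row equal $1/n(r,B)$ on $B$ and $-1/n(r,B')$ on $B'$. Put
\[
h_r=\frac{n(r,B)\,n(r,B')}{n(r,B)+n(r,B')}>0~.
\]
In row $r$, the array $h_rU^r$ equals $\one\{c\in B\}$ minus a constant. Hence $D+\sum_{a'\in A'}h_{a'}U^{a'}$ is additive, and $\rho=-\sum_{a'\in A'}h_{a'}(U^{a'}-\Pi U^{a'})$. By \eqref{eq:normal}, $VW_a=\langle h_aU^a,\rho\rangle$. The arrays $U^a$ and $U^{a'}$ have disjoint supports, so
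\[
VW_a=h_a\sum_{a'\in A'}h_{a'}\langle\Pi U^a,\Pi U^{a'}\rangle~.
\]
It suffices to show that each of these inner products is positive. Fix $a$ and $a'$.

\step{Step 2. Separating the category effects.}
The additive arrays are the orthogonal sum of two subspaces: the arrays that depend only on $c$, and the arrays $Z^\psi_{rc}=\psi_r-\mu_c$. Write $\Pi=\Pi_1+\Pi_2$ accordingly. In column $c$, $\Pi_1U^a=\pm x_c/d_c$ and $\Pi_1U^{a'}=\pm y_c/d_c$, with the plus sign on $B$ and the minus sign on $B'$. Therefore
\[
\langle\Pi_1U^a,\Pi_1U^{a'}\rangle=\Gamma\equiv\sum_c\frac{x_cy_c}{d_c}>0~.
\]
Choose $\psi$ with $Z^\psi=\Pi_2(U^{a'}-U^a)$. Any two vectors satisfy $\langle u,v\rangle\ge-\frac14\|u-v\|^2$, so
\begin{equation}\label{eq:polar}
\langle\Pi U^a,\Pi U^{a'}\rangle\ge\Gamma-\tfrac14\|Z^\psi\|^2~.
\end{equation}

\step{Step 3. Bounding the remainder.}
If $Z^\psi=0$, the right side of \eqref{eq:polar} is positive. Otherwise $\psi$ is not constant, and
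\[
\|Z^\psi\|^2=\langle U^{a'}-U^a,Z^\psi\rangle=\sum_{c\in B}(x_c-y_c)\mu_c-\sum_{c\in B'}(x_c-y_c)\mu_c~.
\]
Apply Lemma \ref{lem:groups} to $\psi$ on $B$ and to $-\psi$ on $B'$. Either $\psi_a\le\psi_{a'}$ or $-\psi_a\le-\psi_{a'}$, so at least one of the two inequalities is strict. Since $\|Z^\psi\|^2=\sum_cd_c\sigma_c^2$, Cauchy--Schwarz gives
\[
\|Z^\psi\|^2<2\sum_c\sqrt{x_cy_c}\,\sigma_c\le2\sqrt\Gamma\,\|Z^\psi\|~.
\]
Thus $\|Z^\psi\|^2<4\Gamma$, and \eqref{eq:polar} proves (i).

\step{Step 4. Sharpness.}
Take four categories, of which the first two are eligible. Define the row vectors
\[
\chi_0=(1,1,-1,-1)~,\qquad\chi_1=(1,-1,1,-1)~,\qquad\chi_2=(1,-1,-1,1)~.
\]
Each sums to zero, and the entrywise product of any two is the third. For $0<\gamma<1$ and $\epsilon>0$, let the table have rows
\[
1+\gamma\chi_1~,\qquad1-\gamma\chi_1~,\qquad\epsilon(1+\gamma\chi_2)~,\qquad\epsilon(1-\gamma\chi_2)~,
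\]
of which the first three are treated. Then $\kappa(\n)=\big((1+\gamma)/(1-\gamma)\big)^2$, which equals $\ks$ when $\gamma^2=1/2$. Put
\[
f=\beta_0\chi_0+\beta_1\chi_1~,\qquad\beta_0=\frac{\epsilon}{4(1+\epsilon)}~,\qquad\beta_1=-\frac{\epsilon\gamma}{4(1+\epsilon-\gamma^2)}~.
\]
I claim that the rows of $\rho$ are $f-\gamma\beta_1$, $f+\gamma\beta_1$, $f$ and $f-\chi_0/2$. This array differs from $D$ by an additive array, and its weighted row sums vanish. Its vector of weighted column sums is
\[
2(1+\epsilon)f-2\gamma^2\beta_1\chi_1-\tfrac\epsilon2(\chi_0-\gamma\chi_1)=0~,
\]
which proves the claim. Summing over the first two cells of the third row gives
\[
VW_3=2\epsilon(\beta_0+\gamma\beta_1)=\frac{\epsilon^2\,[\,1-2\gamma^2+\epsilon(1-\gamma^2)\,]}{2(1+\epsilon)(1+\epsilon-\gamma^2)}~.
\]
Given $\kappa>\ks$, choose a rational $\gamma$ with $\gamma^2>1/2$ and $\kappa(\n)\le\kappa$. Then $W_3<0$ for small rational $\epsilon$. Lemma \ref{lem:split} extends the table to any shape with $m\ge1$, and clearing denominators makes its entries integers.
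\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first claim follows from Proposition \ref{prop:decomp} and Theorem \ref{thm:main}(i)--(ii). For the converse, normalize the table of Theorem \ref{thm:main}(iii) to obtain cell probabilities, and set all untreated outcomes to zero. Let the effect be one in a group with $W_a<0$, and $\delta>0$ in the other treated groups. The limit of $\widehat\tau_e$ is $W_a+\delta(1-W_a)$, which is negative for small $\delta$.
\end{proof}

\section{Proof of the Bounds in Section \ref{sec:size}}\label{app:size}

\begin{proof}[Proof of Theorem \ref{thm:size}(i)]
The bound $\Ng\le m$ is in Lemma \ref{lem:shape}. Write $\kappa=\kappa(\n)$ and $\Lambda=\sum_{A\times B}|w_{ab}|=1+2\Nc$. I show that
\begin{equation}\label{eq:Lambda}
\Lambda\le24+12(2\kappa)^{1/6}~.
\end{equation}
This gives $\Nc\le11.5+6(2\kappa)^{1/6}\le19\kappa^{1/6}$.

\step{Step 1. Placing groups and categories on a circle.}
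Write $\rho_{rc}=D_{rc}+z_c-z_r$ for real numbers $z_r$ and $z_c$. Locate each group and each category at its value of $z$ on the circle $\mathbb R/\mathbb Z$. Let $I_{rc}$ be the closed real interval with endpoints $z_r$ and $z_c+D_{rc}$. It has length $|\rho_{rc}|$. Because $D_{rc}$ is an integer, it projects to a path on the circle between the locations of $r$ and $c$.

Let $k_{rc}(u)$ count the integers $j$ with $u+j\in(\min I_{rc},\max I_{rc}]$. Then
\[
\operatorname{sign}(\rho_{rc})\,k_{rc}(u)=D_{rc}+\lfloor z_c-u\rfloor-\lfloor z_r-u\rfloor~.
\]
Multiply by $\theta_{rc}$ and sum over all cells. The floor terms form an additive array and drop out, leaving $\sum|\theta_{rc}|k_{rc}(u)=1$. In particular,
\begin{equation}\label{eq:cut}
\sum_{A\times B}|w_{ab}|\,k_{ab}(u)\le1\qquad\text{for every }u~.
\end{equation}
From now on, only groups in $A$ and categories in $B$ are considered.

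\step{Step 2. Weight inside an arc.}
Let $\nu$ be the measure on the circle with density $V^{-1}\sum_{A\times B}n_{ab}k_{ab}(u)$. Cell $(a,b)$ contributes mass $|w_{ab}|$, so $\nu$ has total mass $\Lambda$.

Let $J=[u,u')$ be a proper arc, and let $|J|$ be its length. Say that a cell \emph{crosses} $J$ if $k_{ab}(u)+k_{ab}(u')\ge1$. By \eqref{eq:cut}, the cells crossing $J$ have total absolute weight at most $2$. For any other cell, $I_{ab}$ lies in a single lift to $\mathbb R$ of either $J$ or its complement. In the first case, call the cell \emph{internal} to $J$. Both ends of an internal cell are located in $J$, at distance $|\rho_{ab}|$ along $J$. Only crossing and internal cells contribute to $\nu(J)$. Hence
\begin{equation}\label{eq:internal}
\sum_{(a,b)\text{ internal to }J}|w_{ab}|\ge\nu(J)-2~.
\end{equation}

\step{Step 3. Two separated families of arcs.}
Let $M=\lfloor\Lambda/12\rfloor$. If $M\le1$, then \eqref{eq:Lambda} holds, so assume $M\ge2$. Partition the circle into $4M$ half-open \emph{small arcs} of equal $\nu$-mass. Each has mass at least $3$, and so has internal absolute weight at least $1$ by \eqref{eq:internal}.

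Combine the small arcs into four large arcs of $M$ consecutive small arcs each. Let $P$ be a shortest large arc, let $p=|P|>0$, and let $P'$ be the large arc opposite to $P$. Let $\varphi(u)$ be the distance on the circle from $u$ to $P$. The two large arcs separating $P$ from $P'$ have length at least $p$, so $\varphi\ge p$ on $P'$. Outside $P$, the function $\varphi$ rises with slope $1$ to a single peak and then falls with slope $-1$.

Let $P_1,\dots,P_M$ be the small arcs of $P$. Let $P'_1,\dots,P'_{M-1}$ be small arcs of $P'$ that do not contain the peak, and put $\ell_k=\int_{P'_k}\varphi(u)^{-2}\,du$. Then
\begin{equation}\label{eq:lengths}
\sum_{j=1}^M|P_j|=p~,\qquad\sum_{k=1}^{M-1}\ell_k\le2\int_p^\infty v^{-2}\,dv=\frac2p~.
\end{equation}

\step{Step 4. Rescaling the table.}
For a group or category $v$, let $\varphi_v=\varphi(z_v)$ if $v$ is located in $P'$, and $\varphi_v=1$ otherwise. Put $n^*_{ab}=n_{ab}\varphi_a\varphi_b/V$. Rescaling rows and columns preserves odds ratios. Let $n^*(J,J')$ be the sum of $n^*_{ab}$ over $a$ located in $J$ and $b$ located in $J'$. Summing the inequalities $n^*_{a_1b_1}n^*_{a_2b_2}\le\kappa\,n^*_{a_1b_2}n^*_{a_2b_1}$ over $a_1,b_1$ located in $J$ and $a_2,b_2$ located in $J'$ gives
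\begin{equation}\label{eq:agg}
n^*(J,J)\,n^*(J',J')\le\kappa\,n^*(J,J')\,n^*(J',J)~.
\end{equation}

A cell internal to $P_j$ has $|w_{ab}|=n^*_{ab}|\rho_{ab}|\le n^*_{ab}|P_j|$. On $P'_k$ the function $\varphi$ is affine with slope $\pm1$. A cell internal to $P'_k$ therefore has $|\rho_{ab}|=|\varphi_a-\varphi_b|$, and
\[
|w_{ab}|=n^*_{ab}\Big|\frac1{\varphi_a}-\frac1{\varphi_b}\Big|\le n^*_{ab}\,\ell_k~.
\]
Since every small arc has internal absolute weight at least $1$,
\begin{equation}\label{eq:diag}
n^*(P_j,P_j)\ge1/|P_j|~,\qquad n^*(P'_k,P'_k)\ge1/\ell_k~.
\end{equation}

\step{Step 5. Counting the weight between the two families.}
Take a cell with one end in $P$ and the other in $P'$. Its length $|\rho_{ab}|$ is at least the distance from the second end to $P$, so $|w_{ab}|\ge n^*_{ab}$. All such cells cross $P$, so their absolute weights total at most $2$. The arithmetic--geometric mean inequality, \eqref{eq:agg} and \eqref{eq:diag} now give
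\[
2\ge\sum_{j,k}\big[n^*(P_j,P'_k)+n^*(P'_k,P_j)\big]\ge\frac2{\sqrt\kappa}\Big(\sum_j|P_j|^{-1/2}\Big)\Big(\sum_k\ell_k^{-1/2}\Big)~.
\]
By Jensen's inequality and \eqref{eq:lengths}, the last two sums are at least $M^{3/2}p^{-1/2}$ and $(M-1)^{3/2}(p/2)^{1/2}$. The length $p$ cancels, and $(M(M-1))^3\le2\kappa$. Hence $M-1\le(2\kappa)^{1/6}$. Since $\Lambda<12(M+1)$, this proves \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}(ii)--(iii)]
Both parts are immediate if $m=0$. Let $m\ge1$ and fix an integer $k$ with $1\le k\le m$.

\step{Step 1. A table concentrated on one cycle.}
Take categories $c_0,\dots,c_{2k+1}$, and let those with odd index be eligible. Take groups $r_1,\dots,r_{2k+2}$, and let all but the last be treated. Set $c_{2k+2}=c_0$. Let $\xi$ be the cycle equal to $+1$ on the cells $(r_i,c_i)$ and $-1$ on the cells $(r_i,c_{i-1})$. It has $\ell=4k+4$ cells, and the table has $\ell^2/4$ cells. Give the cycle cells size $1$ and the other cells size $\epsilon\in(0,1/k]$. Then $\kappa(\n)\le\epsilon^{-2}$. Since $k\le m$, Lemma \ref{lem:split} extends this table to the given shape.

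\step{Step 2. An approximate residual.}
Assign the values $z=0,1/\ell,\dots,(\ell-1)/\ell$ to $c_0,r_1,c_1,\dots,c_{2k+1},r_{2k+2}$, in that order. Define
\[
\rho^0_{rc}=\one\{r\in A',\,c\in B'\}+z_c-z_r~.
\]
The indicator equals $D_{rc}+1-\one\{r\in A\}-\one\{c\in B\}$, so $D-\rho^0$ is additive. On the cycle, $\rho^0=\xi/\ell$. Everywhere $|\rho^0|\le1$, because the comparison group has the largest value of $z$. As $\rho$ minimizes the weighted sum of squares,
\begin{equation}\label{eq:Vup}
V\le1/\ell+\epsilon\ell^2/4~.
\end{equation}
The array $\rho-\rho^0$ is additive, so $\sum\xi_{rc}(\rho_{rc}-\rho^0_{rc})=0$. Expanding the square on the cycle gives
\begin{equation}\label{eq:err}
\sum_{\text{cycle}}(\rho_{rc}-\rho^0_{rc})^2+\epsilon\sum_{\text{other}}\rho_{rc}^2=V-1/\ell\le\epsilon\ell^2/4~.
\end{equation}

\step{Step 3. The negative weights.}
The eligible cells of the groups $r_2,r_4,\dots,r_{2k}$ consist of $k$ cycle cells, on which $\rho^0=-1/\ell$, and $k^2$ other cells. By Cauchy--Schwarz and \eqref{eq:err},
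\begin{equation}\label{eq:neg}
V\sum_{i=1}^kW_{r_{2i}}\le-\frac k\ell+\sqrt{k+\epsilon k^2}\,\sqrt{\epsilon\ell^2/4}\le-\frac k\ell+\ell\sqrt{k\epsilon/2}~.
\end{equation}
Take $k=m$ and let $\epsilon\to0$. Then \eqref{eq:Vup} and \eqref{eq:neg} give $\liminf\Ng\ge m$, which together with (i) proves (iii).

For (ii), take $\epsilon=k/(2\ell^4)$. The right side of \eqref{eq:neg} becomes $-k/(2\ell)$, and \eqref{eq:Vup} gives $V\le33/(32\ell)$. Hence $\Ng\ge16k/33\ge2k/5$. Since $\ell\le8k$,
\[
\kappa(\n)\le4\ell^8/k^2\le2^{26}k^6\le(21k)^6~.
\]
If $\kappa\ge21^6$, choose $k=\min\{m,\lfloor\kappa^{1/6}/21\rfloor\}$. Then $\kappa(\n)\le\kappa$ and $k\ge\min\{m,\kappa^{1/6}\}/42$, so $\Ng\ge\min\{m,\kappa^{1/6}\}/105$. If $81\le\kappa<21^6$, extend the table of Section \ref{sub:group} by Lemma \ref{lem:split}. It has $\kappa(\n)=81$ and $\Ng=1/25\ge\kappa^{1/6}/525$.
\end{proof}

\end{document}
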